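# Least Favorable Priors for a Normal Mean Vector in a Thin Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution with identity covariance matrix is known to lie in a convex body and is estimated under quadratic loss. This paper determines how thin the body must be, with no limit on its length, to force the least favorable prior onto its boundary. Width at most $2/\sqrt{p+2}$ is sufficient, and so is inradius at most $1/(p+2)$. A construction shows that both conditions are sharp up to an absolute constant factor. Sharp orders are also obtained for spherical and elliptical bounds on $d$ coordinates, when $d$ is at most a small fixed multiple of $p$. In the spherical case the critical radius has order $\sqrt{d/p}$, whereas for product sets it has order $\sqrt d$.

*Key words and phrases:* minimax, multivariate normal mean, least favorable prior, width, inradius.

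## 1. INTRODUCTION

Suppose that the mean $\theta$ of a $p$-variate normal distribution with identity covariance matrix lies in a convex body $B$, that is, a compact convex set with nonempty interior. Under quadratic loss the minimax estimator of $\theta$ is Bayes with respect to a unique least favorable prior. The question studied here is when bounds on a few coordinates of $\theta$ force this prior onto the boundary of $B$.

Casella and Strawderman [3] show that the least favorable prior on $[-m,m]$ is carried by the endpoints for $m$ up to about $1.0567$. DasGupta [5] proves, for a general class of models, that a boundary prior is least favorable on a sufficiently small parameter space. Berry [2] shows that the uniform prior on the boundary of a ball is least favorable up to a critical radius, and observes that the least favorable prior on a rectangle is a product. Marchand and Perron [8] show that Berry's radius is at least $\sqrt p$; it is asymptotically about $1.151\sqrt p$ (see also Dytso *et al.* [7]). For larger balls, Barletta and Dytso [1] give a lower bound on the number of shells in the support.

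Berry's two results suggest that $B$ need not be small, but only thin. If $B$ is the product of a $d$-dimensional ball of radius $m\le\sqrt d$ and any convex body, then its least favorable prior lies on the boundary. In particular, for rectangles in any dimension, one side of length at most $2.11$ is enough.

The main result, in Section 3, shows how much of this survives without the product structure. The bound
$$\sum_{i=1}^d \theta_i^2/m_i^2\le 1 \tag{1.1}$$
forces a boundary prior if $\sum m_i^{-2}\ge p+2$. On the other hand, there is an absolute constant $c>0$ such that, whenever $d\le cp$ and $\sum m_i^{-2}\le cp$, some convex body satisfying (1.1) has a least favorable prior with interior mass. For $d\le cp$ the radius $\sqrt d$ must therefore be divided by a factor of order $\sqrt p$. The critical width has order $p^{-1/2}$, and the critical inradius has order $p^{-1}$.

The sufficient condition follows from a short maximum principle argument in the spirit of [5]. Most of the work goes into the example. Its prior has two components which, at the center of $B$, produce losses differing by order $p$, although their log posterior odds stay bounded in probability. A very weak signal from the thin coordinates then changes the risk enough to make it concave in those coordinates. The bounded fluctuations are those of the low temperature phase of Derrida's generalized random energy model [6], an instance of superconcentration [4]. The risk is equalized by surrounding each point of the prior with a sampled copy of Berry's spherical prior. The sampling uses Wyner's soft covering idea [11].

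## 2. PRELIMINARIES

Write $X=\theta+Z$ with $Z$ standard normal. For a compactly supported prior, let $\langle\cdot\rangle$ denote posterior expectation of a function of the parameter $\vartheta$. Let $\delta=\langle\vartheta\rangle$ be the Bayes estimator and $R(\theta)=E\|\delta(X)-\theta\|^2$ its risk. The Jacobian matrix $J$ of $\delta$ is the posterior covariance matrix.

The following facts are standard. A convex body has a least favorable prior, whose Bayes estimator is minimax. The risk of this estimator equals the minimax value $V$ on the support of the prior, and $V<p$. The prior is unique, because its Bayes estimator determines the marginal density of $X$. The least favorable prior on a product of bodies is the product of their least favorable priors.

Put $e=\delta(X)-\theta$. For smooth bounded $f$ with bounded gradient, Stein's identity [10] gives
$$E\,e\cdot\nabla f(X)=E\,f(X)(e\cdot Z-\operatorname{tr}J). \tag{2.1}$$
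Taking $f=1$ yields
$$R(\theta)=E\big\langle\|\vartheta-\theta\|^2-\vartheta\cdot Z\big\rangle. \tag{2.2}$$

*Remark.* Suppose that $B$ contains a ball of radius $m$ centered at $\theta$ and that its least favorable prior lies on the boundary. Then (2.2) gives $m^2\le R(\theta)+\sqrt{pR(\theta)}<2p$. In particular, the least favorable prior on $[-2,2]$ has interior mass.

**LEMMA 2.1.** *Suppose that the Bayes estimator of a prior $\pi$ on $B$ has risk equal to $V_0$ on the support of $\pi$, at most $V_0$ on $\partial B$, and greater than $V_0$ somewhere in $B$. Then the least favorable prior on $B$ has interior mass.*

*Proof.* Every prior on $\partial B$ has Bayes risk at most $V_0$, which is the Bayes risk of $\pi$. If one of them were least favorable, then $\pi$ would be least favorable too, and its Bayes estimator would have risk at most $V_0$ throughout $B$. ∎

Next let $\omega$ be uniform on the unit sphere of $\mathbb R^n$ and put $G_s(x)=E\exp(s\,\omega\cdot x-s^2/2)$. Berry's estimator for radius $s$ is
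$$d_s(x)=\nabla\log G_s(x)=sA(s\|x\|)\,x/\|x\|,\qquad A=I_{n/2}/I_{n/2-1}.$$
The ratio $A(z)/z$ decreases from $1/n$ [2, proof of Lemma 3.1]. This fact in dimension $n+2$, together with the Bessel recurrence, gives $A(z)\ge z/(n+z^2/n)$. The posterior covariance of $\omega$ has eigenvalues $A(z)/z$ and $A'(z)\le A(z)/z$, where $z=s\|x\|$. Hence
$$d_s(x)=\frac{s^2}{n}\Big(1+O\Big(\frac{s^2\|x\|^2}{n^2}\Big)\Big)x,\qquad \|d_s(x)\|\le\frac{s^2}{n}\|x\|,\qquad \operatorname{Cov}(\omega\mid x)\le \frac In. \tag{2.3}$$

Two elementary probability estimates will also be needed. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

**LEMMA 2.2.** *Let $g$ be standard normal, $\gamma\ge1$, $N(1-\Phi(\gamma))\le2$, $a\ge2\gamma$ and $y>0$. Then*
$$N\,E\min\{1,ye^{a(g-\gamma)}\}\le 8y^{\gamma/a}.$$

*Proof.* Since $1-\Phi(\gamma)\ge\phi(\gamma)/(2\gamma)$, one has $N\phi(\gamma+u)\le4\gamma e^{-\gamma u}$ for all real $u$. Integrate separately on the two sides of $u=-a^{-1}\log y$. ∎

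**LEMMA 2.3.** (a) *If $U$ is a sum of independent variables with values in $[0,\varepsilon]$, then $U\le2EU+x$ except with probability at most $e^{-x/\varepsilon}$.*

(b) *Let $P$ be a probability measure, and let $H_1,\dots,H_k$ be independent random subsets of a set $\mathcal E$, with $P(H_i)\le\varepsilon$ always. Suppose that each point of $\mathcal E$ belongs to each $H_i$ with probability at least $q$. Then $P(\mathcal E\setminus\bigcup H_i)\le4/(kq)$ except with probability at most $e^{-1/\varepsilon}$.*

*Proof.* Part (a) follows from $Ee^{U/\varepsilon}\le e^{2EU/\varepsilon}$.

For (b), let $u_i$ be the mass left uncovered by the first $i$ sets. The decrement $u_{i-1}-u_i$ lies in $[0,\varepsilon]$ and has conditional mean at least $qu_{i-1}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable
$$\exp\Big\{\varepsilon^{-1}\Big(\frac q2\sum_{i=1}^k u_{i-1}-(u_0-u_k)\Big)\Big\}$$
has mean at most one. It exceeds $e^{1/\varepsilon}$ when $u_k>4/(kq)$. ∎

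## 3. MAIN RESULTS

The sufficient condition is proved first.

**LEMMA 3.1.** *Suppose that $\|M\theta-b\|\le1$ on a convex body $B\subset\mathbb R^p$, for some vector $b$ and some matrix $M$ with $\operatorname{tr}M'M\ge p+2$. Then the least favorable prior is supported on $\partial B$.*

*Proof.* Put $\Gamma=M'M$ and $f=\operatorname{tr}\Gamma J$, so that $0\le f\le1$. Since $\delta$ is a gradient, two differentiations give
$$\tfrac12\operatorname{tr}(\Gamma\nabla^2R)=E\operatorname{tr}\{(I-J)\Gamma(I-J)\}+E\,e\cdot\nabla f.$$
The first term is at least $\operatorname{tr}\Gamma-2$. The variable $\xi=e\cdot Z-\operatorname{tr}J$ has mean zero and is at most $e\cdot Z$. By (2.1), the second term is
$$Ef\xi\ge-E\xi_-=-E\xi_+\ge-\sqrt{pR(\theta)}.$$
Thus, on $B$,
$$\tfrac12\operatorname{tr}(\Gamma\nabla^2R)\ge\operatorname{tr}\Gamma-2-\sqrt{pV}>0, \tag{3.1}$$
and the risk has no interior maximum. ∎

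The example is built first in $\mathbb R^{2n}$, whose points are written in two blocks, $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$. The thin coordinates are added afterwards.

Fix a sufficiently small absolute constant $\eta>0$, take $n$ sufficiently large in terms of $\eta$, and put
$$r=\eta^6\sqrt n.$$
Constants in $O(\cdot)$ are absolute and do not depend on $\eta$. A quantity is *negligible* if, for fixed $\eta$, it tends to zero faster than every power of $n$. All estimates are uniform in the remaining parameters.

Let $N=2\lceil\exp(\eta^4r^2/200)\rceil$ and define $\gamma$ by $1-\Phi(\gamma)=1/N$, so that $\gamma\sim\eta^2r/10$. Put
$$a_1=10\eta,\quad a_2=\eta,\quad \gamma_1=\gamma/20,\quad\gamma_2=\gamma/2,\quad N_k=\lceil1/(1-\Phi(\gamma_k))\rceil.$$
These values are chosen so that $a_1\gamma_1=a_2\gamma_2=\eta\gamma/2$.

For $i\le N$, $k\in\{1,2\}$ and $j\le N_k$, vectors $c_i$ and $e_{ijk}$ will be chosen in the first block, and vectors $f_i$ in the second. The $c_i$ are called *rays*, and the $e_{ijk}$ are the *twigs* of ray $i$. They determine *centers* $z_\alpha$ of three types:
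$$\text{type }k=1,2:\quad r(c_i+a_ke_{ijk});\qquad\qquad \text{type }3:\quad r\{c_i+\eta(c_j+f_j)\},\quad j\ne i.$$
In each case $c_i$ is the *main ray*. There are at most $\exp(\eta^4r^2)$ centers. Put
$$S_k=\sum_{\alpha\text{ of type }k}e^{z_\alpha\cdot X},\qquad \sigma=\frac{\|X_1\|}{\sqrt n},\qquad\tilde\sigma=\frac{\|X\|}{\sqrt n},\qquad\chi=\tilde\sigma-\frac\sigma2 .$$

**LEMMA 3.2.** *There are a constant $K=K(\eta)$ and a choice of the vectors $c_i,e_{ijk},f_i$ such that any two distinct vectors $u,u'$ among them satisfy*
$$\|u\|^2=1+O(\eta^6),\qquad u\cdot u'=O(\eta^6), \tag{3.2}$$
*and such that, for every $\theta$ with $\|\theta\|\le2r$, each of the following holds with $P_\theta$-probability at least $1-\eta^4$:*

(a) $|\log(S_2/S_1)|\le K$, *provided $\|\theta\|\le\eta^4r$;*

(b) $\log(S_3/S_1)\ge\eta r\gamma\chi-K$, *provided $e_{ijk}\cdot\theta\le\gamma_1/4$ for all twigs;*

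(c) $\log(S_3/S_1)\le\eta r\gamma\chi+K$, *provided $\theta=0$.*

*Proof.* Draw the vectors independently from $N(0,I/n)$ in their blocks. A union bound gives (3.2) with probability tending to one. For fixed $X$, the variables $g_i=c_i\cdot X/\sigma$ and $h_{ijk}=e_{ijk}\cdot X/\sigma$ are independent standard normals. Moreover,
$$S_k=e^{\eta r\sigma\gamma/2}\sum_ie^{r\sigma g_i}T_{ik},\qquad T_{ik}=\sum_je^{a_kr\sigma(h_{ijk}-\gamma_k)}. \tag{3.3}$$

Take a $1/r$-net of the ball $\|\theta\|\le2r$ that contains the origin and has $\exp\{O(n\log n)\}$ points. Moving $\theta$ to the net changes probabilities by at most $1/r$. Fix a net point $\theta$, and call a vector $u$ *quiet* if $\|u\|\le2$ and $u\cdot\theta\le\gamma_1/2$. After the move to the net, all twigs are quiet in case (b), and all twigs and rays are quiet in cases (a) and (c).

Restrict $X$ to the set $\mathcal E$ on which $\sigma$ and $\tilde\sigma/\sqrt2$ lie in $[0.99,1.01]$. Its $P_\theta$-probability tends to one. Let $K_0$ be a large constant depending on $\eta$, and let $\varepsilon=e^{-c'n}$, where $c'>0$ is sufficiently small in terms of $\eta$.

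*Upper bounds.* Put $\tau=\gamma/(r\sigma)$, which is at least $\eta^2/11$ on $\mathcal E$. Both ratios $\gamma_k/(a_kr\sigma)$ lie in $[2\tau,1/2]$. For fixed $X\in\mathcal E$ and $y\ge1$, Lemma 2.2 gives
$$\Pr(T_{ik}>y)\le\sum_jE\min\{1,y^{-1}e^{a_kr\sigma(h_{ijk}-\gamma_k)}\}\le8y^{-2\tau}. \tag{3.4}$$
Hence $ET_{ik}^{\tau}\le9$, and a second application gives
$$\sum_iE\min\{1,e^{-K_0}e^{r\sigma(g_i-\gamma)}T_{ik}\}\le72e^{-K_0\tau}. \tag{3.5}$$

Integrate the $i$th minimum in (3.5) over $X\in\mathcal E$ with respect to $P_\theta$, and replace the result by zero unless $c_i$ and all its twigs are quiet. This defines independent random variables, each at most $\varepsilon$. Indeed, for quiet vectors, outside an event of exponentially small $P_\theta$-probability one has $c_i\cdot Z\le\gamma/4$ and $\max_je_{ijk}\cdot Z\le3\gamma$. These inequalities imply
$$r\sigma(g_i-\gamma)\le-r\gamma/2,\qquad \log T_{ik}\le\gamma^2+40\eta r\gamma\le r\gamma/4.$$

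Treat the minima in (3.4), with $y=e^{K_0}$, in the same way, keeping only quiet twigs. The resulting variables are also at most $\varepsilon$, because $e_{ijk}\cdot Z\le\gamma_1/4$ implies $\sigma(h_{ijk}-\gamma_k)\le-\gamma_1/5$.

Apply Lemma 2.3(a) with $x=1/n$ to all these sums. The exceptional probabilities are doubly exponentially small, so a union bound over the net and over $i,k$ is allowed. Consequently, at every net point where all twigs are quiet, each of the inequalities
$$\sum_{i:\,c_i\text{ quiet}}e^{r\sigma g_i}T_{ik}\le e^{r\sigma\gamma+K_0},\qquad\qquad T_{ik}\le e^{K_0} \tag{3.6}$$
fails with $P_\theta$-probability $O(e^{-K_0\eta^2/11})+o(1)$.

The second inequality is needed only for rays that are not quiet. If there are $l$ such rays, then (3.2) and the Cauchy–Schwarz inequality give
$$(l\gamma_1/2)^2\le4r^2\{l+O(\eta^6)l^2\}.$$
Thus $l=O(\eta^{-4})$.

*Lower bounds.* For $k=1,2$, consider the random sets
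$$H_i=\{X\in\mathcal E:\ g_i\ge\gamma-K_0/r,\ \max_jh_{ijk}\ge\gamma_k\},$$
taken to be empty unless $u=c_i$ is quiet. Consider also
$$H_i=\{X\in\mathcal E:\ (c_i+f_i)\cdot X\ge\tilde\sigma(\gamma-K_0/r)\},$$
taken to be empty unless $u=c_i+f_i$ is quiet. In all three families, $X\in H_i$ requires $u\cdot Z\ge\gamma/2$, so $P_\theta(H_i)\le\varepsilon$.

Now fix $X\in\mathcal E$. The standardized value of $u\cdot X$ falls in $[\gamma-K_0/r,\gamma]$ with probability at least $(K_0/r)\phi(\gamma)\ge K_0\gamma/(rN)$. In that event the component of $u$ along $X_1$, or along $X$ for the third family, contributes at most $2\eta^6\gamma$ to $u\cdot\theta$. The independent orthogonal component contributes a nonpositive amount with probability at least $1/2$. The condition on the twigs holds independently with probability at least $1/2$, and $\Pr(\|u\|>2)=o(1/N)$. Therefore $X\in H_i$ with probability at least $\eta^2K_0/(50N)$.

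Apply Lemma 2.3(b) to each half of the indices $i$, simultaneously at all net points. Outside an event of $P_\theta$-probability $O(\eta^{-2}/K_0)+o(1)$, the point $X$ lies in at least two sets of each family. With $g^*=\max g_i$, this gives $g^*\ge\gamma-K_0/r$ and
$$\log S_k\ge r\sigma(\gamma+\eta\gamma/2)-2K_0\quad(k=1,2),\qquad \log S_3\ge r\sigma g^*+\eta r\tilde\sigma\gamma-K_0. \tag{3.7}$$

*Conclusion.* By (3.3) and (3.6),
$$\log S_k\le r\sigma(g^*+\eta\gamma/2)+3K_0+\log(l+1)\qquad(k=1,2),$$
and $g^*$ may be replaced by $\gamma$ when all rays are quiet. Together with (3.7), this proves (a) and (b) for $K_0$ and $K$ large enough.

For (c), use $S_3\le\sum_ie^{rc_i\cdot X}\sum_je^{\eta r(c_j+f_j)\cdot X}$. By Lemma 2.2, for fixed $X\in\mathcal E$, the inequality
$$\log S_3\le r\sigma\gamma+\eta r\tilde\sigma\gamma+2K_0$$
fails with probability at most $16e^{-K_0\eta^2/11}$. By Markov's inequality, with probability at least $1/2$ over the vectors, its $P_0$-probability of failure on $\mathcal E$ is at most twice that number. Combine this with (3.7). All the other requirements on the vectors hold with probability tending to one, so a suitable choice exists. ∎

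Fix these vectors, and put
$$t_0=K+1/\eta,\qquad K_1=\eta^{-2}e^{2t_0}.$$
Let $\nu$ be the uniform distribution on an orbit of a finite group of orthogonal transformations of $\mathbb R^d$, with mean zero and covariance $\kappa I$. Let $L$ be the convex hull of the orbit and $w=\sqrt{\kappa d}$ its circumradius. Until Theorem 3.1 it is assumed that
$$\kappa=K_1/r^2,\qquad w\le\eta^4/K_1. \tag{3.8}$$

Each center will now be surrounded by a sphere in the second block. By (2.3), for $s\le2r$ and $\|a\|\le3r$, the risk $R_s(a)$ of $d_s$ at the mean $a\in\mathbb R^n$ satisfies
$$R_s(a)=\|a\|^2+O(\eta^6r^2),\qquad \nabla R_s(a)=2E(I-\nabla d_s)(a-d_s)=2a+O(\eta^6r). \tag{3.9}$$
From now on $s=r\sqrt{1+50\eta^2}$, and $V_0$ is the Bayes risk of the uniform prior on the sphere of radius $s$. Thus
$$V_0=\{1+50\eta^2+O(\eta^6)\}r^2.$$
By (3.9), the Bayes risk for radius $s-1/r$ is at most $V_0-1$. The Bayes risk of $\nu$ is at most $w^2\le1$. By continuity, there is an $s'\in[s-1/r,s]$ such that the Bayes risk for radius $s'$ and the Bayes risk of $\nu$ add up to $V_0$. Put $s_\alpha=s'$ for centers of type 2 and $s_\alpha=s$ otherwise.

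For each $\alpha$, draw $N_0=\lceil e^{100r^2}\rceil$ independent uniform unit vectors $\omega_v$ in the second block, and write $v\in\alpha$ for their indices. Call $x\in\mathbb R^n$ *regular for $\alpha$* if, for every monomial $\Psi$ of degree at most two,
$$\Big|N_0^{-1}\sum_{v\in\alpha}\Psi(\omega_v)e^{s_\alpha\omega_v\cdot x}-E\,\Psi(\omega)e^{s_\alpha\omega\cdot x}\Big|\le e^{-r^2}.$$
For standard normal $x$, the mean square of this difference is at most $e^{2s^2}/N_0$. By Markov's inequality and union bounds, the $\omega_v$ can be fixed so that (3.2) holds with them included and each irregular set has standard normal measure at most $e^{-80r^2}$. By the Cauchy–Schwarz inequality, each irregular set then has $N(a,I)$-measure at most $e^{-35r^2}$ whenever $\|a\|\le3r$.

Let $\hat z_\alpha$ be $z_\alpha$ with its second block divided by $1-s^2/n$. Define the *vertices*
$$\vartheta_v=\hat z_\alpha+\rho_v\omega_v\quad(v\in\alpha),\qquad |\rho_v-s_\alpha|\le h:=n^{-10}.$$
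They have norm at most $3r/2$. Give $\vartheta_v$ prior mass proportional to $W_\alpha\exp(z_\alpha\cdot\hat z_\alpha/2)$, where
$$\log W_\alpha=0,\qquad t,\qquad-\eta r\gamma\big(\sqrt2-\tfrac12+\eta^{20}/20\big)$$
for types 1, 2 and 3, respectively. The last value is $O(\eta^3r^2)$. The radii $\rho_v$ and the number $t$ will be chosen at the end.

Let $F(\theta,t)$ be the risk of the Bayes estimator for this prior. Let $q_\alpha$ be the posterior probability of the cluster $\{\vartheta_v:v\in\alpha\}$, let $Q_k$ be the posterior probability of type $k$, and let $\langle\cdot\rangle_\alpha$ denote posterior expectation within cluster $\alpha$. By (2.2),
$$F(\theta,t)=E\sum_\alpha q_\alpha\psi_\alpha,\qquad \psi_\alpha=\big\langle\|\vartheta-\theta\|^2-\vartheta\cdot Z\big\rangle_\alpha, \tag{3.10}$$
and $\psi_\alpha$ does not depend on $t$. Finally, put
$$x_\alpha=(X-\hat z_\alpha)_2,\qquad\delta^\alpha=\hat z_\alpha+(0,d_{s_\alpha}(x_\alpha)).$$
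Let $U_\alpha$ be the posterior mean of $(\omega\cdot x_\alpha-s_\alpha)^2$, given $x_\alpha$, under the uniform prior on the whole sphere of radius $s_\alpha$.

**LEMMA 3.3.** *For $\|\theta\|\le2r$ there is an event $\mathcal G$, whose complement has negligible $P_\theta$-probability, on which the following hold for all $\alpha$ and $t$:*

(a) $|u\cdot Z|\le\eta^2r/5$ *for each of the vectors $u=c_i,e_{ijk},f_i$;*

(b) $\|\langle\vartheta\rangle_\alpha-\delta^\alpha\|=O(\eta^6h)(1+U_\alpha)^{1/2}$, *and $U_\alpha=O(n)$;*

(c) $q_\alpha\propto W_\alpha\exp(z_\alpha\cdot X+\zeta_\alpha)$, *where $\zeta_\alpha=O(1)$ for types 1 and 2, and $\zeta_\alpha=O(\eta^{24}r^2)$ for type 3;*

(d) $\big|\psi_\alpha-\|z_\alpha-\theta\|^2\big|\le\eta^2r^2/4$.

*Proof.* Let $\mathcal G$ be the event that (a) holds, that $|\|Z_2\|^2-n|\le r^2$, and that every $x_\alpha$ is regular for $\alpha$. There are at most $\exp(\eta^4r^2/100)$ vectors in (a), so the complement has negligible probability. On $\mathcal G$ one has $\|x_\alpha\|\le2\sqrt n$, and hence $U_\alpha=O(n)$.

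Let $[\,\cdot\,]$ denote the average over $v\in\alpha$ with weights proportional to $\exp(s_\alpha\omega_v\cdot x_\alpha)$. By regularity and (2.3), $s_\alpha[\omega]$ differs negligibly from $d_{s_\alpha}(x_\alpha)$, so $\|[\omega]\|=O(\eta^6)$. For the same reasons, the covariance of $\omega$ under this average is at most $2I/n$, and $[(\omega\cdot x_\alpha-s_\alpha)^2]\le U_\alpha+1$.

With $\Delta_v=\rho_v-s_\alpha$, expansion of the posterior weights gives
$$\langle\rho\omega\rangle_\alpha=s_\alpha[\omega]+[\Delta\omega]+s_\alpha\big[(\omega-[\omega])\,\Delta\,(\omega\cdot x_\alpha-s_\alpha)\big]+O(h^2n^2).$$
Apply the Cauchy–Schwarz inequality in an arbitrary unit direction. The second term is $O(\eta^6h)$, and the third has norm at most $s\sqrt{2/n}\,h(1+U_\alpha)^{1/2}$. This proves (b).

Regularity also shows that $q_\alpha$ is proportional to
$$W_\alpha\exp\{\hat z_\alpha\cdot X-\|\hat z_\alpha\|^2/2+z_\alpha\cdot\hat z_\alpha/2+o(1)\}\,G_{s_\alpha}(x_\alpha)/G_s(X_2).$$
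For types 1 and 2, $\hat z_\alpha=z_\alpha$ and $x_\alpha=X_2$. The derivative of $\log G$ with respect to the radius is $O(r)$, and $|s_\alpha-s|\le1/r$, so $\zeta_\alpha=O(1)$. For type 3, $\|x_\alpha\|^2-\|X_2\|^2=O(r^2)$, and (2.3) gives
$$\log G_s(x_\alpha)-\log G_s(X_2)=\frac{s^2}{2n}\big(\|x_\alpha\|^2-\|X_2\|^2\big)+O(r^6/n^2).$$
Since $r^6/n^2=\eta^{24}r^2$, the definition of $\hat z_\alpha$ now yields (c).

Finally, (b) and (2.3) give $\langle\rho\omega\rangle_\alpha=O(\eta^6r)$ and $\langle\rho\omega\rangle_\alpha\cdot Z=s^2+O(\eta^6r^2)$. Also $\langle\rho^2\rangle_\alpha=s^2+O(1)$. Therefore
$$\psi_\alpha=\|z_\alpha-\theta\|^2-\hat z_\alpha\cdot Z+O(\eta^6r^2),$$
and (d) follows from (a). ∎

Since $|\psi_\alpha|=O(r^2+r\|Z\|)$, the complement of $\mathcal G$ contributes negligibly to the expectations below.

Type 3 takes over from type 1 as $\theta$ leaves the origin. To see this, regard $\chi$ as a function of $(\|X_1\|^2/n,\|X_2\|^2/n)$. It equals $\sqrt2-\frac12$ at $(1,1)$, and near that point both partial derivatives exceed $1/10$. Also $\|X_k\|^2/n=1+\|\theta_k\|^2/n+o_P(1)$. If $\|\theta\|\ge\eta^4r$, it follows that
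$$\chi\ge\sqrt2-\tfrac12+\eta^{20}/10-o_P(1),$$
whereas $\chi=\sqrt2-\frac12+o_P(1)$ at $\theta=0$. The margin $\eta r\gamma\cdot\eta^{20}/20\sim\eta^{23}r^2/200$ dominates the error in Lemma 3.3(c). Hence Lemma 3.2(b),(c) gives
$$EQ_1=O(\eta^4)\quad\text{if }\eta^4r\le\|\theta\|\le2r\text{ and }e_{ijk}\cdot\theta\le\gamma_1/4\text{ for all twigs}, \tag{3.11}$$
$$EQ_3=O(\eta^4)\quad\text{if }\theta=0. \tag{3.12}$$

**LEMMA 3.4.** *If $\|\theta\|\le\eta^4r$ and $|t|\le t_0$, then*
$$F(\theta,t)\le(1+28\eta^2)r^2\qquad\text{or}\qquad\partial_tF(\theta,t)\le-3r^2/K_1 .$$
*The first alternative holds when $t=t_0$. Moreover, $F(0,-t_0)\ge(1+99\eta^2)r^2$.*

*Proof.* On $\mathcal G$, the number $\psi_\alpha/r^2$ is within $\eta^2/3$ of $1+100\eta^2$, $1+\eta^2$ or $1+2\eta^2$, according as $\alpha$ has type 1, 2 or 3. By (3.10), the first alternative holds if $EQ_1\le1/4$.

By Lemmas 3.2(a) and 3.3(c), with probability $1-O(\eta^4)$,
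$$|\log(Q_2/Q_1)-t|\le K+O(1). \tag{3.13}$$
For $t=t_0$ this gives $EQ_1=O(\eta^4)$. For $t=-t_0$ and $\theta=0$, together with (3.12), it gives $EQ_1=1-O(\eta^4)$. The last two assertions follow.

Suppose now that $EQ_1>1/4$. On the event (3.13) one has $Q_2\ge e^{-2t_0}Q_1$, so $EQ_1Q_2\ge e^{-2t_0}/25$. Differentiation of (3.10) gives
$$\partial_tF=E\sum_{\alpha\text{ of type }2}\ \sum_{\beta\text{ of type }1,3}q_\alpha q_\beta(\psi_\alpha-\psi_\beta)\le-98\eta^2r^2\,EQ_1Q_2+o(1).$$
This is at most $-3r^2/K_1$. ∎

**LEMMA 3.5.** *Let $\theta=\sum_v\lambda_v\vartheta_v+b$, where $\lambda_v\ge0$, $\sum\lambda_v\le1$ and $\|b\|\le\eta^4r$. If $\lambda^*=\max\lambda_v\le1-\eta/100$, $\|\theta\|\ge\eta^4r$ and $|t|\le t_0$, then $F(\theta,t)\le(1+43\eta^2)r^2$.*

*Proof.* Work on $\mathcal G$, and call $\alpha$ *active* if $q_\alpha\ge\exp(-\eta^3r^2)$. The other clusters have negligible total posterior probability.

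Measure $\theta$ and the centers in units of $r$. By (3.2), the inner products below may be computed as if the vectors $c_i,e_{ijk},f_i,\omega_v$ were orthonormal and $b$ were zero, with errors $O(\eta^4)$. Put $\bar z=\sum_\alpha\sum_{v\in\alpha}\lambda_vz_\alpha$ and $\Lambda=\sum\lambda_v^2$. Then
$$\|\theta-z_\alpha\|^2=\|\bar z-z_\alpha\|^2+(1+50\eta^2)\Lambda+O(\eta^4). \tag{3.14}$$

Let $\alpha$ be active. Lemma 3.3(a),(c) gives, for every $\beta$,
$$(z_\beta-z_\alpha)\cdot\bar z\le\eta^2. \tag{3.15}$$
The right side improves to $O(\eta^3)$ if $\alpha$ and $\beta$ have the same main ray. Up to $O(\eta^4)$, both $\lambda^*$ and $\|\bar z\|^2$ are at most $\max_\beta z_\beta\cdot\bar z$. Consequently,
$$\|\theta-z_\alpha\|^2\le\|z_\alpha\|^2+2\eta^2-\lambda^*+(1+50\eta^2)\Lambda+O(\eta^4). \tag{3.16}$$

If $\lambda^*\ge3/4$, then $\Lambda-\lambda^*\le-(2\lambda^*-1)(1-\lambda^*)\le-\eta/200$, and the right side of (3.16) is less than one. If $\lambda^*<3/4$ and $\alpha$ has type 2 or 3, then $\Lambda\le\lambda^*$ shows that it is at most $1+42\eta^2$.

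There remains the case in which $\lambda^*<3/4$ and $\alpha$ has type 1, with main ray $c_i$. Let $y_j$ be the coefficient of $c_j$ in $\bar z$, and put $y'=\max_{j\ne i}y_j$. Then $y_j\le1$ and $\sum y_j\le1+\eta$. The vertices with main ray $c_j$ have total weight at most $y_j$, so each twig of that ray has coefficient at most $10\eta y_j$.

Comparison with the centers $c_i+\eta(c_j+f_j)$, by the improved form of (3.15), gives
$$y'\le100\eta y_i+O(\eta^2).$$
Also $\|\bar z\|^2\le y_i^2+2y'+O(\eta^2)$ and $\Lambda\le\frac34y_i+y'$. Hence (3.14) yields
$$\|\theta-z_\alpha\|^2\le1-2y_i+y_i^2+\tfrac34y_i+3y'+O(\eta^2)\le1-y_i/5+O(\eta^2).$$
If the left side exceeds one, then $\max_jy_j=O(\eta^2)$. In the original units, every twig then satisfies $e_{ijk}\cdot\theta=O(\eta^3r)\le\gamma_1/4$. This is a property of $\theta$ alone, and by (3.11) it implies $EQ_1=O(\eta^4)$.

In every case, the clusters with $\|\theta-z_\alpha\|^2>(1+42\eta^2)r^2$ have expected posterior probability $O(\eta^4)$. The result follows from (3.10) and Lemma 3.3(d). ∎

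The thin coordinates are now added. The parameter is $(\theta,\mu)\in\mathbb R^{2n}\times\mathbb R^d$ and the observation is $(X,Y)$. Let $\pi$ be the prior under which $\theta$ is distributed as above, with $|t|\le t_0$. Given a vertex of type 2, let $\mu$ have distribution $\nu$; given any other vertex, let $\mu=0$.

Let $R(\theta,\mu)$ be the risk of the Bayes estimator for $\pi$, and put
$$\ell(Y)=\log\int e^{\xi\cdot Y-w^2/2}\,\nu(d\xi).$$
The effect of $Y$ on the posterior distribution of $\theta$ is to replace $t$ by $t+\ell(Y)$. Therefore
$$R(\theta,\mu)=EF(\theta,t+\ell(Y))+E\|\mu-Q_2\nabla\ell(Y)\|^2, \tag{3.17}$$
where $Q_2$ is evaluated at $t+\ell(Y)$. The risk is invariant under the group defining $\nu$. This group fixes no nonzero vector, since $\nu$ has nonsingular covariance. Thus $\nabla_\mu R(\theta,0)=0$.

**LEMMA 3.6.** *For $\|\theta\|\le2r$ and $\mu\in L$,*
$$R(\theta,\mu)=F(\theta,t)+O(\eta^4r^2),\qquad \nabla_\mu^2R(\theta,\mu)=\{2+\kappa\,\partial_tF(\theta,t)\}I+O(\eta^4),$$
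*where the last error is in operator norm.*

*Proof.* As $t$ varies, the Bayes estimator of $\theta$ is a mixture, with logistic weights, of two fixed vectors of norm at most $3r/2$. Hence $\partial_tF$ and $\partial_t^2F$ are $O(r^2)$ for all real $t$.

For $\xi$ in the orbit, $e^{\xi\cdot Y-w^2/2}-1$ has $L^2$ norm $O(w)$, and therefore so does $e^\ell-1$. Jensen's inequality gives $\ell\ge-w^2/2$. It follows that $\ell$ and $D_\xi-1$, where $D_\xi=e^{\xi\cdot Y-w^2/2-\ell}$, also have $L^2$ norm $O(w)$. Since $\|\nabla\ell\|\le w$, the first assertion follows from (3.17).

For a unit vector $a$,
$$\partial_a\ell=\int(a\cdot\xi)(D_\xi-1)\,d\nu,\qquad\partial_a^2\ell=\int(a\cdot\xi)^2D_\xi\,d\nu-(\partial_a\ell)^2.$$
Thus $E(\partial_a\ell)^2=O(\kappa w^2)$ and $E|\partial_a^2\ell-\kappa|=O(\kappa w)$. The second derivative in direction $a$ of the first term of (3.17) is accordingly
$$E\{\partial_tF\cdot\partial_a^2\ell+\partial_t^2F\cdot(\partial_a\ell)^2\}=\kappa\,\partial_tF(\theta,t)+O(\kappa r^2w).$$

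The vector $Q_2\nabla\ell$ has norm at most $w$. Differentiation of the normal density shows that the second term of (3.17) has Hessian $2I+O(w)$. Now use (3.8). ∎

**LEMMA 3.7.** *Let $v\in\alpha$.*

(a) *If $\|\theta-\vartheta_v\|\le\eta r/30$, then $R(\theta,\cdot)$ is convex on $L$, and $\nabla_\theta R(\theta,\mu)=2(\theta-\hat z_\alpha)+O(\eta^6r)$ for $\mu\in L$.*

(b) *The risk has a common value $R_v$ at the support points of $\pi$ lying over $\vartheta_v$, and*
$$R_v-V_0=2s_\alpha(\rho_v-s_\alpha)+O(\eta^6rh).$$

*Proof.* Suppose that $\beta\ne\alpha$ has the same main ray as $\alpha$. Then $(z_\alpha-z_\beta)\cdot\vartheta_v\ge\{\eta^2-O(\eta^6)\}r^2$ and $\|z_\alpha-z_\beta\|\le15\eta r$. On $\mathcal G$ it follows that
$$(z_\alpha-z_\beta)\cdot X\ge\{\eta^2/2-O(\eta^3)\}r^2.$$
For different main rays, the left side is at least $r^2/2$.

By Markov's inequality for $e^\ell$, one has $|t+\ell(Y)|\le r$ except with negligible probability. Lemma 3.3(c) now shows that $E(1-q_\alpha)$ is negligible, with or without the observation $Y$. In particular $\partial_tF$ is negligible, and convexity follows from Lemma 3.6.

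Let $\delta$ be the Bayes estimator of $\theta$ under $\pi$. By Lemma 3.3(b), $\delta-\delta^\alpha$ has $L^2$ norm $O(h\sqrt n)$. Let $g$ be the total loss minus $\|\delta^\alpha-\theta\|^2$, so that $Eg^2=O(1)$. Then
$$\nabla_\theta Eg=2E(\delta^\alpha-\delta)+E(Zg)=O(1).$$
The gradient formula in (a) now follows from (3.9).

For (b), the common value comes from invariance. Suppose that $x_\alpha=s_\alpha\omega+Z_2$ with $\omega$ uniform. Then $\omega\cdot x_\alpha-s_\alpha$ is standard normal, so $EU_\alpha=1$. By rotational invariance, the same holds for each fixed mean of norm $s_\alpha$. At $\theta=\vartheta_v$ the mean of $x_\alpha$ is within $h$ of such a vector, so $E(U_\alpha1_{\mathcal G})\le1+O(hn)$.

By Lemma 3.3(b), the risks of $\delta$ and $\delta^\alpha$ at $\vartheta_v$ therefore differ by $O(\eta^6rh)$. Up to a negligible error, the risk in the thin coordinates is the Bayes risk of $\nu$ for type 2, and zero otherwise. The definition of $s_\alpha$ and (3.9) give (b). ∎

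**THEOREM 3.1.** *There is an absolute constant $c>0$ with the following property. Let $L\subset\mathbb R^d$ be the convex hull of an orbit of a finite orthogonal group, and suppose that the uniform distribution on the orbit has mean zero and covariance $\kappa I$. If $d\le cp$ and $\kappa\ge1/(cp)$, then there is a convex body $B\subset\mathbb R^{p-d}\times L$ whose least favorable prior has interior mass.*

*Proof.* Put $n=\lfloor(p-d)/2\rfloor$. It suffices to construct $B$ in $\mathbb R^{2n}\times L$, since a remaining coordinate can be supplied by taking the product with $[-2,2]$. If $c$ is small enough in terms of $\eta$, then $n$ is as large as required, because $p\ge1/c$. Also $L$ can be shrunk so that $\kappa=K_1/r^2$. After this, $w^2=K_1\eta^{-12}d/n$, so (3.8) holds for small $c$.

Let $D$ be the ball $\|\theta\|\le\eta^4r$, and let $w_0\in(0,1]$ be the distance from the origin to $\partial L$. On the box $|\rho_v-s_\alpha|\le h$, $|t|\le t_0$, consider the continuous functions
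$$R_v-V_0\quad\text{(one for each }v),\qquad\qquad V_0+w_0^2/4-\max_{\theta\in D}R(\theta,0).$$
By Lemma 3.7(b), the function indexed by $v$ is negative on the face $\rho_v=s_\alpha-h$ and positive on the opposite face. By Lemmas 3.4 and 3.6, the last function is negative for $t=-t_0$ and positive for $t=t_0$. The Poincaré–Miranda theorem [9] states that continuous functions with these signs on the opposite faces of a box have a common zero. Fix such a zero, and put
$$B=\operatorname{conv}\{\operatorname{supp}\pi\cup(D\times L)\}.$$

The risk equals $V_0$ on the support of $\pi$ and exceeds $V_0$ at a point of $D\times\{0\}$. By Lemma 2.1, it remains to show that $R\le V_0$ on $\partial B$. Write a boundary point as a convex combination
$$(\theta,\mu)=\sum_v\lambda_v(\vartheta_v,\mu_v)+\Big(1-\sum_v\lambda_v\Big)(b,\mu_0).$$
Here $(b,\mu_0)\in D\times L$, while $\mu_v\in L$ for type 2 and $\mu_v=0$ otherwise. There are three cases.

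First suppose that $\lambda_v>1-\eta/100$ for some $v$. The convexity in Lemma 3.7(a) gives $R(\vartheta_v,\mu_v)\le V_0$, which settles the case $\lambda_v=1$. Otherwise $(\theta,\mu)$ lies on the segment
$$(1-u)(\vartheta_v,\mu_v)+u(\theta',\mu'),\qquad0\le u\le\eta/100,$$
where $(\theta',\mu')$ is a convex combination of the remaining points. One has $\|\theta'-\vartheta_v\|\le3r$ and $\omega_v\cdot\theta'=O(\eta^4r)$. Lemma 3.6 gives $\nabla_\mu R=O(K_1w)=O(1)$. By Lemma 3.7(a), the derivative of the risk along the segment is
$$2\{\rho_v\omega_v+u(\theta'-\vartheta_v)\}\cdot(\theta'-\vartheta_v)+O(\eta^6r^2)=-2s^2+O(\eta r^2)<0.$$
Hence $R(\theta,\mu)\le V_0$.

Next suppose that all $\lambda_v\le1-\eta/100$ and that $\|\theta\|\ge\eta^4r$. Then Lemmas 3.5 and 3.6 give $R(\theta,\mu)<V_0$.

Finally suppose that $\|\theta\|<\eta^4r$. Since $D\times L\subset B$ and $(\theta,\mu)\in\partial B$, the point $\mu$ lies on $\partial L$. Under the first alternative of Lemma 3.4, Lemma 3.6 gives $R(\theta,\mu)<V_0$. Under the second, $\kappa\,\partial_tF\le-3$, so $\nabla_\mu^2R\le-I/2$ on $L$. Therefore
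$$R(\theta,\mu)\le R(\theta,0)-\|\mu\|^2/4\le V_0+w_0^2/4-w_0^2/4=V_0 .\qquad∎$$

**COROLLARY 3.1.** *There are absolute constants $c,C>0$ such that the following hold in every dimension $p$.*

(a) *If $\sum_{i\le d}m_i^{-2}\ge p+2$, then every convex body satisfying (1.1) has its least favorable prior on the boundary. If $d\le cp$ and $\sum_{i\le d}m_i^{-2}\le cp$, then some convex body satisfying (1.1) does not.*

(b) *Every convex body of width at most $2/\sqrt{p+2}$ has its least favorable prior on the boundary. Some convex body of width at most $C/\sqrt p$ does not.*

(c) *Every convex body of inradius at most $1/(p+2)$ has its least favorable prior on the boundary. Some convex body of inradius at most $C/p$ does not.*

*Proof.* The first part of (a) is Lemma 3.1. For the second, apply Theorem 3.1 to the cube $L=[-a,a]^d$ with $a^{-2}=\sum m_i^{-2}$. This cube satisfies (1.1) and has $\kappa=a^2$.

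For $p<1/c$, the cube $[-2,2]^p$ serves as the example in (b) and (c), once $C$ is large enough. The rest of (b) is the case $d=1$ of (a).

For the first part of (c), let a largest inscribed ball have radius $m$ and center at the origin. The origin is a convex combination $\sum\lambda_iu_i$ of at most $p+1$ outer unit normals at contact points, since otherwise the ball could be moved and enlarged. On $B$, the numbers $\lambda_i(1-u_i\cdot\theta/m)$ are nonnegative and sum to one, so they form a vector of norm at most one. Lemma 3.1 applies, because
$$\operatorname{tr}M'M=\sum\lambda_i^2/m^2\ge\frac{1}{(p+1)m^2}\ge p+2.$$

For the example when $p\ge1/c$, let $L$ be a regular simplex with $d=\lfloor cp\rfloor$ and $\kappa=1/(cp)$. Its circumradius is $\sqrt{\kappa d}$, so its inradius is $\sqrt{\kappa/d}\le2/(cp)$. This also bounds the inradius of the body given by Theorem 3.1. ∎

## 4. COMMENTS

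Corollary 3.1(c) and the remark in Section 2 describe, up to constants, what the inradius alone implies. The least favorable prior lies on the boundary when the inradius is at most $1/(p+2)$, and it has interior mass when the inradius is at least $\sqrt{2p}$. The bodies constructed here attain the lower order. By [8], Berry's ball comes within a factor $\sqrt2$ of the upper bound.

Some restriction on $d$ is needed in Corollary 3.1(a). If $d=p$ and all $m_i=m$, then $V\le m^2$. Inequality (3.1) then gives a boundary prior as soon as $p/m^2>2+m\sqrt p$, which holds for any fixed $m$ when $p$ is large.

The constant $c$ produced by the proof is extremely small, so the examples settle orders of magnitude and say little about moderate $p$. They are also far from symmetric. It remains open whether a width independent of $p$ suffices for centrally symmetric bodies. For the elliptical bounds discussed by Berry [2], where $B$ is itself an ellipsoid, it remains open whether $p+2$ in the condition on $\sum m_i^{-2}$ can be replaced by an absolute constant. Corollary 3.1(a) shows that a proof of this would have to use more than convexity and the inequality (1.1).
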